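# Regression with Rough Controls: The Efficiency Threshold and Minimax Exponents for the Average Causal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratkovic (2019) studies the average effect of a binary, count, or continuous treatment when both the effect and the treatment variance depend on covariates. His efficiency theorem requires nuisance estimates that converge faster than $n^{-1/4}$. We determine how far this requirement can be weakened. Let the treatment mean, baseline outcome, treatment effect, and treatment variance have Hölder smoothness $\alpha,\beta,\gamma,\delta$ in $d$ covariates, and put $s=\min\{\alpha+\beta,\alpha+\gamma,\gamma+\delta\}$. First, a debiased regression is efficient whenever $s>d/2$, and no estimator is uniformly root-$n$ consistent when $s<d/2$. Second, below this threshold the type of treatment matters. The minimax exponent is $s/d$ for an unrestricted treatment. If the treatment has a positive, $\nu$-smooth density near the reference dose, the exponent is
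$$\max\left\{\frac sd,\ \min\left(\frac\beta d,\ \frac{1+\nu+\gamma/d}{3+2\nu}\right)\right\}.$$
We prove these exponents sharp when $\alpha+\beta\ge\min(\gamma,d/2)$ and $\nu\ge1/2$, and in some further cases. No smoothness of the covariate density is assumed.

**Key Words:** average causal effect, continuous treatment, semiparametric efficiency, minimax rate

## 1 Introduction

A regression coefficient weights each unit's causal effect by the conditional variance of its treatment (Aronow and Samii, 2016). Ratkovic (2019) removes this weighting by adjusting for four functions of the covariates: the baseline outcome, the treatment effect, and the mean and variance of the treatment. His Proposition 1 states that the resulting estimator is semiparametrically efficient if the first-stage errors are $o_p(n^{-1/4})$.

This leaves two questions. The first is how much must be known about each of the four functions. We show that three sums of smoothness indices decide the matter. If all three exceed $d/2$, efficient estimation and honest Wald intervals are available, even when none of the four functions can be learned at rate $n^{-1/4}$. If any one is below $d/2$, the minimax error exceeds $n^{-1/2}$ by a power of $n$.

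The second question is what can be done below this threshold. Here continuous and discrete treatments behave differently. Suppose the baseline is smooth and the treatment has a smooth, positive density near the reference dose. Then the average effect can be estimated at a rate close to $n^{-1/2}$, however rough the effect, the treatment mean, and the treatment variance are. We construct such an estimator and prove that its exponent is optimal.

## 2 Estimation Principles

We use four principles.

The first is to *localize, then debias*. We divide the covariate space into cells that each hold about $n^\zeta$ observations, with $\zeta$ small. Within a cell, the target is approximated by a smooth function of finitely many moments. We expand that function around a pilot estimate and estimate each term without bias. This device is well established (Nemirovski, 2000; Robins et al., 2008).

The second is to *let the regression orthogonalize*. The bias of a series regression is a product of approximation errors (Donald and Newey, 1994; Newey and Robins, 2018). We give the baseline twice the polynomial degree of the effect. The product of the baseline error and the treatment variance error then drops out.

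The third is to *divide by the dose*. If the baseline $f$ were known, $\{Y-f(X)\}/T$ would be conditionally unbiased for the effect, whatever the treatment variance. Doses near zero must be trimmed from this ratio, but those same doses reveal $f$. The idea comes from the use of movers and stayers in random coefficient panels (Chamberlain, 1992; Graham and Powell, 2012).

The fourth is to *balance at several resolutions*. Few units have doses near zero, so on their own they resolve $f$ only coarsely. We balance wide dose windows on fine covariate cells, then narrow the window in steps while coarsening the cells. Robins et al. (2017) use a different multiresolution truncation for higher-order influence functions.

## 3 Setting and Existing Work

We observe $n$ independent copies of $(X,T,Y)$, with $X\in[0,1]^d$ and
$$Y=f(X)+\tau(X)T+\epsilon,\qquad \mathbb E(T\mid X)=g(X),\qquad \operatorname{Var}(T\mid X)=v(X).\tag{1}$$
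The target is $\theta=\mathbb E\,\tau(X)$. This is the Partial Linear Causal Effect model of Ratkovic (2019), with the constants absorbed into $f,\tau,g$ and his two treatment errors combined. The functions $g,f,\tau,v$ have smoothness $\alpha,\beta,\gamma,\delta$, in that order.

### 3.1 Question 1: When Is Efficient Estimation Possible?

Graham and Pinto (2022, Theorem 1) show that the efficient influence function of $\mathbb E\{\operatorname{Cov}(Y,T\mid X)/v(X)\}$, which equals $\theta$, is
$$\psi=\tau(X)-\theta+\frac{T-g(X)}{v(X)}\,\epsilon .\tag{2}$$
Hines, Diaz-Ordaz and Vansteelandt (2023) study machine learning estimators of this quantity.

A function of smoothness $a$ can be learned no faster than $n^{-a/(2a+d)}$ (Stone, 1982). Imposing the $n^{-1/4}$ condition on each nuisance function therefore requires $\min(\alpha,\beta,\gamma,\delta)>d/2$.

The weakest general conditions we know come from higher-order influence functions (Robins et al., 2008; Liu et al., 2017; Liu and Li, 2023; see also Zhang, Liu and Zhang, 2026). They require the smoothness of the outcome regression and that of the weighting function to sum to more than $d/2$. This is sharp for a binary treatment (Robins et al., 2009). In (1) those two functions are $f+\tau t$ and $(t-g)/v$, so the condition reads
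$$\min(\beta,\gamma)+\min(\alpha,\delta)>d/2.\tag{3}$$

We show that one of the four sums in (3), namely $\beta+\delta$, is irrelevant, and that none of the other three can be dropped. For example, take $d=4$, $\alpha=\gamma=1.9$, and $\beta=\delta=0.2$. The left side of (3) is $0.4$, against a required $2$, yet our estimator is efficient.

### 3.2 Question 2: What Happens Below the Threshold?

For functionals with two nuisance functions and an irregular covariate density, the benchmark rate is $n^{-(\alpha+\beta)/d}$ (Robins et al., 2008; McClean et al., 2024). Aronow and Lopatto (2026) and Hou and Li (2026) prove that an irregular density slows the estimation of a constant variance and of a conditional effect, respectively. Our lower bounds share their idea of exploiting that irregularity. We combine it with moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999).

The benchmark suggests the exponent $s/d$ for model (1). We prove that this is correct for an unrestricted treatment, outside a region described in Section 6. We also prove that it can be far too pessimistic for a continuous treatment. We know of no earlier minimax result that separates the two cases in this model.

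## 4 An Efficient Regression Estimator

The Hölder ball of order $a>0$ and radius $C$ contains the functions whose derivatives up to order $k=\lceil a\rceil-1$ are bounded by $C$, and whose derivatives of order $k$ are $(a-k)$-Hölder with constant $C$. Order zero means measurable and bounded by $C$. Unless we say otherwise, $\alpha,\beta,\gamma,\delta>0$.

**Assumption 1 (Model)**

1. *Design:* $X$ has a density between $1/C$ and $C$ on $[0,1]^d$.
2. *Exogeneity:* $\mathbb E(\epsilon\mid X,T)=0$.
3. *Positivity:* $v\ge1/C$.
4. *Moments:* $\mathbb E(T^4\mid X)\le C$ and $\mathbb E(\epsilon^4\mid X,T)\le C$.
5. *Smoothness:* $g,f,\tau,v$ lie in the Hölder balls of radius $C$ and orders $\alpha,\beta,\gamma,\delta$.

Let $\mathcal P$ be the set of laws that satisfy Assumption 1, and let
$$s=\min\{\alpha+\beta,\ \alpha+\gamma,\ \gamma+\delta\}.$$

### 4.1 The Infeasible Regression

Fix $\zeta\in(0,1/2)$ and an integer $L\ge\max(\alpha,\beta,\gamma,\delta)$. Partition $[0,1]^d$ into dyadic cubes of side $h$, with $h^d\asymp n^{\zeta-1}$. On a cell $A$, let $b_k(x)$ list the monomials of degree at most $k$, in coordinates that rescale $A$ to the unit cube. Write $\mathbb E_A$ for expectation given $X\in A$.

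Define
$$R=\begin{pmatrix}b_{2L}(X)\\ T\,b_L(X)\end{pmatrix},\qquad R'=\begin{pmatrix}0\\ b_L(X)\end{pmatrix}.$$
Let $\bar f(X)+\bar\tau(X)T$ be the population least squares fit of $Y$ on $R$ within $A$. Its average slope is
$$\Theta_A=\mathbb E_A\bar\tau(X)=(\mathbb E_AR')^\top(\mathbb E_ARR^\top)^{-1}\mathbb E_A(RY).$$
Lemma 2 in Appendix A shows that $\Theta_A$ is within $O(h^s)$ of $\theta_A=\mathbb E_A\tau(X)$.

We can write $\Theta_A=F(\mathbb E_A\Phi)$ with $\Phi=(R',RR^\top,RY)$. The possible values of $\mathbb E_A\Phi$ lie in a fixed compact set on which the Gram matrix is invertible. We multiply $F$ by a smooth cutoff that equals one near this set, so that $F$ and all its derivatives are bounded.

### 4.2 The Feasible Estimator

Fix an integer $M$ with $\zeta(M+1)\ge8$. Given independent copies $\Phi_1,\dots,\Phi_m$, reserve the first $\lfloor\sqrt m\rfloor$ as a pilot sample. Form $2M+3$ equal blocks from them, and let $\tilde\mu$ be the coordinatewise median of the block means. The *debiased estimate* of $F(\mathbb E\Phi)$ is
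$$\widehat F=\sum_{j=0}^M\frac1{j!}\operatorname{Avg}\,D^jF(\tilde\mu)[\Phi_{i_1}-\tilde\mu,\dots,\Phi_{i_j}-\tilde\mu],\tag{4}$$
where the average runs over tuples of distinct non-pilot indices.

Apply (4) to the $n_A$ observations in each cell, and set
$$\widehat\theta=\sum_A\frac{n_A}{n}\widehat F_A .$$
Let $\widehat V$ be the sample variance, over all non-pilot observations, of $F(\tilde\mu_A)+\nabla F(\tilde\mu_A)^\top(\Phi_i-\tilde\mu_A)$, where $A$ is the cell containing $X_i$. If some $n_A<nh^d/(2C)$, set $\widehat\theta=\widehat V=0$.

**Proposition 1 (Efficient Estimation and Honest Inference)** *Uniformly over $\mathcal P$,*
$$\Big\{\mathbb E\Big(\widehat\theta-\theta-\frac1n\sum_{i=1}^n\psi_i\Big)^2\Big\}^{1/2}=o(n^{-1/2})+O\big(n^{-(1-\zeta)s/d}\big).$$
*If $s>d/2$ and $\zeta<1-d/(2s)$, the right side is $o(n^{-1/2})$. In that case $\sqrt n(\widehat\theta-\theta)/\widehat V^{1/2}\rightsquigarrow\mathcal N(0,1)$, uniformly over any subset of $\mathcal P$ on which $\mathbb E\psi^2$ is bounded away from zero.*

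**Proof:** See Appendix B.

The proof uses exogeneity only through $\mathbb E(\epsilon\mid X)=\mathbb E(T\epsilon\mid X)=0$. The proposition therefore also covers a nonlinear dose response, with $f+\tau t$ its conditional best linear predictor. That is the model in which (2) is efficient. If linearity is imposed, (2) remains efficient when $\operatorname{Var}(\epsilon\mid X,T)$ does not depend on $T$ (Chamberlain, 1992). This includes the equal-variance setting in which Ratkovic (2019) claims efficiency.

## 5 Continuous Treatments

The dose $t=0$ is the reference dose at which the baseline $f$ is defined. Fix $\nu\ge0$.

**Assumption 2 (Continuous Treatment Near the Reference Dose)** *For every $x$, the restriction to $[-1,1]$ of the law of $T$ given $X=x$ has a density $q(\cdot\mid x)\ge1/C$ in the Hölder ball of order $\nu$ and radius $C$.*

This assumption imposes no smoothness in $x$. Let $\mathcal P_\nu\subset\mathcal P$ be the set of laws that satisfy both assumptions.

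### 5.1 The Infeasible Weights

For any square-integrable weight $U=U(X,T)$,
$$\mathbb E\{UY+(1-UT)\bar\tau(X)\}-\theta=\mathbb E(Uf)+\mathbb E\{(1-UT)(\bar\tau-\tau)\}.\tag{5}$$
We construct a weight that makes both terms small.

Choose two bounded kernels supported on $[-1,1]$:

- $K$ is even, equals one on $[-1/2,1/2]$, and has $\int t^kK=0$ for integers $0\le k\le\nu$.
- $\Lambda$ has $\int\Lambda=1$ and $\int t^k\Lambda=0$ for integers $1\le k<\nu+1$. If $\nu=0$, take $\Lambda\ge0$.

Let $\eta=n^{-\kappa}$ with $0<\kappa\le1/3$, let $J=\lceil1/\zeta\rceil$, and put $\eta_j=\eta^{j/J}$ for $0\le j\le J$. Level $j$ uses dyadic cells of side $h_j$, where $h_j^d\asymp n^\zeta/(n\eta_j)$ and $h=h_0\le\dots\le h_J$. Set $w_0=Z_0=0$ and, for $j\ge1$,
$$w_j=\frac{1-K(T/\eta_j)}{T},\qquad Z_j=\frac{\Lambda(T/\eta_j)}{\eta_j},$$
with $w_j=0$ at $T=0$.

Starting from $a_0=0$, define on each level-$j$ cell $A$, with $b=b_L$,
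$$\begin{aligned}
D_j&=w_j-w_{j-1}-a_{j-1}(X)(Z_j-Z_{j-1}),\\
G_A&=h_j^{-d}\,\mathbb E(1_A\,bb^\top Z_j),\\
a_j(x)&=a_{j-1}(x)+b(x)^\top G_A^{-1}\,h_j^{-d}\,\mathbb E(1_A\,bD_j).
\end{aligned}\tag{6}$$
Put $U_j=w_j-a_j(X)Z_j$. By construction, $U_j-U_{j-1}$ is orthogonal to the polynomials of degree at most $L$ on each level-$j$ cell. Our weight is $U=U_J$.

### 5.2 The Feasible Estimator

Draw $2J+3$ disjoint samples whose sizes are independent Poisson variables with mean $n'=n/(4J+6)$. If their total size exceeds $n$, return zero. Within a sample, we estimate an expectation by the sample sum divided by $n'$.

Each level $j=1,\dots,J$ uses two samples.

- The first is split at random into $\lfloor n^\zeta\rfloor$ independent Poisson subsamples of equal mean size. Each subsample gives an unbiased estimate of $G_A$. We apply (4) to these estimates, with $F$ ranging over the entries of the smoothly cut off matrix inverse, to estimate $G_A^{-1}$.
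- The second estimates $\mathbb E(1_AbD_j)$, with $\widehat a_{j-1}$ in place of $a_{j-1}$.

Substitution in (6) gives $\widehat a_j$. Two further samples estimate $\{h^{-d}\mathbb E(1_ARR^\top)\}^{-1}$ and $h^{-d}\mathbb E(1_ARY)$ at level zero in the same way. Their product gives an estimate $\widehat\tau$ of $\bar\tau$.

Let $\widehat U=w_J-\widehat a_J(X)Z_J$. On the last sample, compute
$$\widetilde\theta=\frac1{n'}\sum_i\big\{\widehat U_iY_i+(1-\widehat U_iT_i)\widehat\tau(X_i)\big\},$$
and truncate the result to $[-C,C]$.

**Proposition 2 (Estimation without a Smooth Treatment Model)** *Suppose $\gamma\le\beta$. There is a constant $c_1$, depending only on $\beta,\nu,d$, such that uniformly over $\mathcal P_\nu$,*
$$\{\mathbb E(\widetilde\theta-\theta)^2\}^{1/2}\lesssim n^{c_1\zeta}\Big\{n^{-\beta/d}+\eta^\nu(n\eta)^{-\beta/d}+\eta^{1+\nu}n^{-\gamma/d}+(n\eta)^{-1/2}\Big\}.\tag{7}$$
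*The bound remains valid if any of $\alpha,\gamma,\delta$ is zero.*

**Proof:** See Appendix C.

### 5.3 Optimality

For a class of laws $\mathcal Q$, define the minimax error
$$\mathcal R_n(\mathcal Q)=\inf_{\check\theta}\sup_{P\in\mathcal Q}\big[\mathbb E_P\{\check\theta-\theta(P)\}^2\big]^{1/2}.$$
Also put
$$\rho_\nu=\frac{1+\nu+\gamma/d}{3+2\nu}.$$
The next proposition is our main result.

**Proposition 3 (Sharp Threshold and Minimax Exponents)** *Fix $\alpha,\beta,\gamma,\delta>0$ and $\nu\ge0$, and let $C$ be sufficiently large.*

1. *If $s>d/2$, then $\mathcal R_n(\mathcal P)$ and $\mathcal R_n(\mathcal P_\nu)$ are of order $n^{-1/2}$. If $s<d/2$, there is $c>0$ such that $\mathcal R_n(\mathcal P)\ge\mathcal R_n(\mathcal P_\nu)\ge n^{-1/2+c}$ for all large $n$.*

2. *If $\alpha+\beta\ge\min(\gamma,d/2)$, then*
$$\mathcal R_n(\mathcal P)=n^{-\min\{1/2,\;s/d\}+o(1)}.$$

3. *If, in addition, either $\nu\ge\beta/d$ or $\beta\ge d/2$, then*
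$$\mathcal R_n(\mathcal P_\nu)=n^{-\rho+o(1)},\qquad \rho=\min\left[\frac12,\ \max\left\{\frac sd,\ \min\Big(\frac\beta d,\rho_\nu\Big)\right\}\right].$$
*This additional condition holds for every $\beta$ when $\nu\ge1/2$.*

**Proof:** See Appendix D.

To see the size of the gain, take $d=10$, $\beta=5$, and $\alpha=\gamma=\delta=1$.

| Treatment near the reference dose | Minimax exponent |
|---|---|
| Unrestricted | $1/5=0.20$ |
| Bounded, positive density ($\nu=0$) | $11/30\approx0.37$ |
| Positive density of smoothness $\nu=2$ | $31/70\approx0.44$ |

The exponent tends to $1/2$ as $\nu$ grows, but reaches it for no finite $\nu$.

## 6 Cases That We Do Not Settle

The threshold in part 1 holds for all positive indices, but the exponent is left open in two regions.

- If $\alpha+\beta<\min(\gamma,d/2)$, even a constant effect cannot be estimated at rate $n^{-1/2}$. Here we prove only the upper bound $n^{-s/d+o(1)}$ and the lower bound of part 1. Results for smooth conditional effects (Kennedy et al., 2024; Hou and Li, 2026) suggest that the upper bound can be improved.
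- If $\nu<\beta/d<1/2$, the second term in (7) can dominate, and our bounds for $\mathcal P_\nu$ need not meet.

We also do not determine the $n^{o(1)}$ factors, or whether efficiency is attainable at $s=d/2$.

Our design and conditional moment bounds are stronger than the unconditional moment bounds in Assumption 1 of Ratkovic (2019), and our results concern Hölder classes rather than arbitrary learners. The estimators are built to establish rates, and their constants may be large.

## 7 Conclusion

Efficient estimation of the average causal effect does not require learning any nuisance function at rate $n^{-1/4}$. The threshold is $\min\{\alpha+\beta,\alpha+\gamma,\gamma+\delta\}=d/2$. Above it, a debiased interacted regression is efficient without an explicit model of the treatment. Below it, a continuous treatment offers a second route to the average effect, one that relies on a smooth baseline and on no smoothness of the treatment mean or variance. In the range covered by Proposition 3, the better of these two routes attains the minimax exponent.

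## References

Aronow, P. M. and P. Lopatto. 2026. "Nearly-Minimax Variance Estimation under Rough Random Design." arXiv:2607.13170.

Aronow, P. M. and C. Samii. 2016. "Does Regression Produce Representative Estimates of Causal Effects?" *American Journal of Political Science* 60(1).

Chamberlain, G. 1992. "Efficiency Bounds for Semiparametric Regression." *Econometrica* 60(3).

Donald, S. G. and W. K. Newey. 1994. "Series Estimation of Semilinear Models." *Journal of Multivariate Analysis* 50(1).

Graham, B. S. and C. C. de X. Pinto. 2022. "Semiparametrically Efficient Estimation of the Average Linear Regression Function." *Journal of Econometrics* 226(1). Theorem numbering follows arXiv:1810.12511.

Graham, B. S. and J. L. Powell. 2012. "Identification and Estimation of Average Partial Effects in 'Irregular' Correlated Random Coefficient Panel Data Models." *Econometrica* 80(5).

Hines, O., K. Diaz-Ordaz and S. Vansteelandt. 2023. "Optimally Weighted Average Derivative Effects." arXiv:2308.05456.

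Hou, Y. and Z. Li. 2026. "Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness." arXiv:2610.18623.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman. 2024. "Minimax Rates for Heterogeneous Causal Effect Estimation." *Annals of Statistics* 52(2).

Lepski, O., A. Nemirovski and V. Spokoiny. 1999. "On Estimation of the $L_r$ Norm of a Regression Function." *Probability Theory and Related Fields* 113.

Liu, L. and C. Li. 2023. "New $\sqrt n$-Consistent, Numerically Stable Higher-Order Influence Function Estimators." arXiv:2302.08097.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins. 2017. "Semiparametric Efficient Empirical Higher Order Influence Function Estimators." arXiv:1705.07577.

McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman. 2024. "Double Cross-fit Doubly Robust Estimators: Beyond Series Regression." arXiv:2403.15175.

Nemirovski, A. 2000. "Topics in Non-parametric Statistics." In *Lecture Notes in Mathematics* 1738. Springer.

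Newey, W. K. and J. M. Robins. 2018. "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation." arXiv:1801.09138.

Ratkovic, M. 2019. "Rehabilitating the Regression: Honest and Valid Causal Inference through Machine Learning." Working paper, Princeton University.

Robins, J., L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart. 2017. "Minimax Estimation of a Functional on a Structured High-Dimensional Model." *Annals of Statistics* 45(5).

Robins, J., L. Li, E. Tchetgen and A. van der Vaart. 2008. "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals." *IMS Collections* 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart. 2009. "Semiparametric Minimax Rates." *Electronic Journal of Statistics* 3.

Stone, C. J. 1982. "Optimal Global Rates of Convergence for Nonparametric Regression." *Annals of Statistics* 10(4).

Zhang, Y., L. Liu and Z. Zhang. 2026. "Higher-Order Debiased Estimators for General Treatment Models." arXiv:2606.01706.

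## A Preliminaries

Constants in $\lesssim$ and $O(\cdot)$ may depend on the model constants and on the fixed tuning constants. They never depend on $n$, the cell, or the law. We write $a\wedge b=\min(a,b)$ and take $n$ large throughout.

### A.1 Debiasing

**Lemma 1 (Debiased Estimate)** *Let $F$ and all its derivatives be bounded, let $\mathbb E|\Phi|^2\lesssim1$, and let $\mu=\mathbb E\Phi$. For $M\ge2$, the estimate (4) satisfies*
$$\widehat F=F(\mu)+\frac1m\sum_{i=1}^m\nabla F(\mu)^\top(\Phi_i-\mu)+e,$$
*where $|\mathbb Ee|\lesssim m^{-(M+1)/4}$ and $\mathbb Ee^2\lesssim m^{-3/2}$.*

**Proof.** A coordinate of $\tilde\mu-\mu$ exceeds $t$ in absolute value only if at least $M+2$ block means do. By Chebyshev's inequality and independence, this has probability $\lesssim(\sqrt m\,t^2)^{-(M+2)}$. Hence
$$\mathbb E|\tilde\mu-\mu|^k\lesssim m^{-k/4}\qquad\text{for }k\le2M+2.$$

Let $\pi$ be the Taylor polynomial of $F$ of degree $M$ at $\tilde\mu$. The expression
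$$\sum_{j=0}^M\frac1{j!}\operatorname{Avg}\,D^j\pi(a)[\Phi_{i_1}-a,\dots,\Phi_{i_j}-a]$$
does not depend on $a$, because its derivative in $a$ telescopes to zero. At $a=\tilde\mu$ it equals $\widehat F$. Evaluating it at $a=\mu$ gives
$$e=\{\pi(\mu)-F(\mu)\}+\{\nabla\pi(\mu)-\nabla F(\mu)\}^\top(\bar\Phi'-\mu)+\nabla F(\mu)^\top(\bar\Phi'-\bar\Phi)+\sum_{j=2}^MH_j .$$
Here $\bar\Phi$ is the full mean and $\bar\Phi'$ is the non-pilot mean. Given the pilot, $H_j$ is a completely degenerate $U$-statistic of order $j$, with second moment $\lesssim\|D^j\pi(\mu)\|^2m^{-j}$.

Taylor's theorem gives
$$|\pi(\mu)-F(\mu)|\lesssim|\tilde\mu-\mu|^{M+1},\quad |\nabla\pi(\mu)-\nabla F(\mu)|\lesssim|\tilde\mu-\mu|^M,\quad \|D^j\pi(\mu)\|\lesssim1+|\tilde\mu-\mu|^M.$$
Only the first term of $e$ can have nonzero mean, which gives the bound on $\mathbb Ee$. The second moments of the four terms are of order at most $m^{-(M+1)/2}$, $m^{-1-M/2}$, $m^{-3/2}$, and $m^{-2}$. ∎

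### A.2 Approximation

**Lemma 2 (Bias of the Interacted Regression)** *The eigenvalues of $\mathbb E_ARR^\top$ are bounded above and away from zero. On every cell,*
$$\sup_A|f-\bar f|+\sup_A|\tau-\bar\tau|\lesssim h^{\beta\wedge\gamma},\qquad |\Theta_A-\theta_A|\lesssim h^s.$$
*The eigenvalue bounds and the first inequality also hold if any of $\alpha,\gamma,\delta$ is zero.*

**Proof.** Write $\|\cdot\|$ for the $L^2$ norm under $\mathbb E_A$. For functions $a,a'$ of $X$,
$$\|a+a'T\|^2=\mathbb E_A\{(a+ga')^2+va'^2\}\asymp\|a\|^2+\|a'\|^2.\tag{8}$$
The rescaled covariate has density between $C^{-2}$ and $C^2$. For polynomials of bounded degree, the norm $\|\cdot\|$, the supremum norm, and the coefficient norm are therefore uniformly equivalent. This proves the eigenvalue bounds.

A star denotes a Taylor polynomial on $A$, taken to be zero for smoothness zero. Put $e_f=f-\bar f$ and $e_\tau=\tau-\bar\tau$. Comparing the least squares fit with $f^*+\tau^*T$ and using (8) gives $\|e_f\|+\|e_\tau\|\lesssim h^{\beta\wedge\gamma}$. Norm equivalence, applied to $\bar f-f^*$ and $\bar\tau-\tau^*$, turns this into the stated uniform bound.

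Now let $a$ be any polynomial of degree at most $L$. Since $ag^*$ has degree at most $2L$, the variable $a(X)\{T-g^*(X)\}$ lies in the span of $R$. The corresponding normal equation is
$$\mathbb E_A(a\,v\,e_\tau)=-\mathbb E_A\{a\,(g-g^*)(e_f+ge_\tau)\}=O\big(h^{\alpha+(\beta\wedge\gamma)}\|a\|\big).\tag{9}$$

First take $a=\tau^*-\bar\tau=e_\tau+O(h^\gamma)$. Since $v\ge1/C$, this gives $\|e_\tau\|\lesssim h^\gamma+h^{\alpha+(\beta\wedge\gamma)}$.

Next take $a=(1/v)^*$. The function $1/v$ is Hölder of order $\delta$, so $|1-av|\lesssim h^\delta$. Hence
$$|\mathbb E_Ae_\tau|\lesssim h^{\alpha+(\beta\wedge\gamma)}+h^\delta\|e_\tau\|\lesssim h^s.\qquad∎$$

## B Proof of Proposition 1

**The influence function.** Let $\mu_A=\mathbb E_A\Phi$. Differentiating $F$ gives
$$\nabla F(\mu_A)^\top(\Phi-\mu_A)=\bar\tau(X)-\Theta_A+\bar W\{Y-\bar f(X)-\bar\tau(X)T\},$$
where $\bar W=(\mathbb E_AR')^\top(\mathbb E_ARR^\top)^{-1}R$.

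Put $W=(T-g)/v$. Since $\mathbb E_A(WR)=\mathbb E_AR'$, the variable $\bar W$ is the projection of $W$ on the span of $R$. That span contains $(1/v)^*(T-g^*)$, so $\|\bar W-W\|\lesssim h^{\alpha\wedge\delta}$. Also $|\bar W|\lesssim1+|T|$.

For $X\in A$, define $\bar\psi=\theta_A-\theta+\nabla F(\mu_A)^\top(\Phi-\mu_A)$. This variable has mean zero, and
$$\bar\psi-\psi=(\theta_A-\Theta_A)-e_\tau+(\bar W-W)\epsilon+\bar W(e_f+e_\tau T).$$
Lemma 2 and the moment bounds give $\mathbb E(\bar\psi-\psi)^2\to0$ uniformly. Thus $n^{-1}\sum_i(\bar\psi_i-\psi_i)$ is $o(n^{-1/2})$ in $L^2$.

**The remainder.** Let $\mathcal E$ be the event that every $n_A\ge nh^d/(2C)$. By Chernoff's bound, its complement has probability at most $n\exp(-cn^\zeta)$ for some $c>0$. Since $\theta$ and $\mathbb E\psi^4$ are bounded, the complement contributes negligibly. On $\mathcal E$, Lemma 1 gives
$$\widehat\theta-\theta-\frac1n\sum_i\bar\psi_i=\sum_A\frac{n_A}n(\Theta_A-\theta_A)+\sum_A\frac{n_A}ne_A .$$
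The first sum is $O(h^s)$. Given the cell labels of all observations, the $e_A$ are independent. The conditional second moment of the second sum is therefore at most a constant times
$$\sum_A\Big(\frac{n_A}n\Big)^2n_A^{-3/2}+n^{-\zeta(M+1)/2}\lesssim n^{-1-\zeta/2}.$$
This proves the expansion.

**The standard error.** Let $\widehat\psi_i$ denote the quantity whose sample variance is $\widehat V$. Given the cell labels, a non-pilot $\Phi_i$ is independent of $\tilde\mu_A$. Because $F$ has bounded derivatives, on $\mathcal E$ the mean squared difference between $\widehat\psi_i$ and $F(\mu_A)+\nabla F(\mu_A)^\top(\Phi_i-\mu_A)$ is $\lesssim\mathbb E|\tilde\mu_A-\mu_A|^2=o(1)$.

It follows that the average of $(\widehat\psi_i-\theta-\psi_i)^2$ over non-pilot observations is $o_p(1)$. The pilots are a vanishing fraction of the sample and $\mathbb E\psi^4$ is bounded, so $\widehat V-\mathbb E\psi^2=o_p(1)$ uniformly. The Berry–Esseen theorem and Slutsky's lemma complete the proof. ∎

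## C Proof of Proposition 2

In this appendix only, $\lesssim$ and $O(\cdot)$ also hide fixed powers of $\log n$, except where a quantity is called bounded. The Poisson samples exceed the available data with exponentially small probability, and truncation cannot increase the error. We may therefore analyze the untruncated estimator with an unlimited supply of data.

### C.1 Kernel Bounds

Under Assumption 2,
$$q(t\mid x)=\sum_{k<\nu}q_k(x)t^k+O(|t|^\nu)\qquad\text{on }[-1,1].$$
The moment conditions on the kernels give, for $1\le j\le J$,
$$\begin{gathered}
|\mathbb E\{K(T/\eta)\mid X\}|+|\mathbb E(TZ_J\mid X)|\lesssim\eta^{1+\nu},\\
|\mathbb E(w_j-w_{j-1}\mid X)|+|\mathbb E(Z_j-Z_{j-1}\mid X)|\lesssim\eta_{j-1}^\nu,\\
\mathbb E(|w_j|+|Z_j|\mid X)\lesssim1,\qquad \mathbb E(w_j^2+Z_j^2\mid X)\lesssim\eta_j^{-1},\qquad |Tw_j|+|TZ_j|\lesssim1.
\end{gathered}\tag{10}$$

Only the bound for $w_j-w_{j-1}$ needs comment. For $j=1$ it follows from the third line, because $\eta_0=1$. For $j\ge2$ the difference is $\{K(t/\eta_{j-1})-K(t/\eta_j)\}/t$, which is supported on $\eta_j/2\le|t|\le\eta_{j-1}$. It integrates to zero because it is odd. Its integral against $t^k$, for $1\le k<\nu$, vanishes by the conditions on $K$. The Taylor remainder contributes at most a constant times $\int_{\eta_j/2}^{\eta_{j-1}}t^{\nu-1}dt\lesssim\eta_{j-1}^\nu$.

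The function $\mathbb E(Z_j\mid X)$ is bounded above and away from zero. For $\nu>0$ this holds because it converges uniformly to $q(0\mid X)$. For $\nu=0$ it holds because $\Lambda\ge0$. The eigenvalues of every $G_A$ therefore lie in a fixed compact subset of $(0,\infty)$.

### C.2 Bias of the Infeasible Weights

Induction on $j$, using (6) and (10), gives
$$|\mathbb E(D_j\mid X)|+|a_j-a_{j-1}|\lesssim\eta_{j-1}^\nu,\qquad |a_j|\lesssim1.$$
Since $U_j-U_{j-1}=D_j-(a_j-a_{j-1})Z_j$, its conditional mean given $X$ is $O(\eta_{j-1}^\nu)$. By orthogonality, we may subtract from $f$ its Taylor polynomial on each level-$j$ cell. As $U_0=0$, we obtain
$$|\mathbb E(Uf)|\lesssim\sum_{j=1}^J\eta_{j-1}^\nu h_j^\beta\lesssim n^{(\nu+\beta/d)\zeta}\max_{j}\,\eta_j^\nu(n\eta_j)^{-\beta/d}.$$
The last expression is a power of $\eta_j$, and $\eta\le\eta_j\le1$. The maximum is therefore at most $n^{-\beta/d}+\eta^\nu(n\eta)^{-\beta/d}$.

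Next, $1-UT=K(T/\eta)+a_J(X)TZ_J$ has conditional mean $O(\eta^{1+\nu})$. Lemma 2 and $\gamma\le\beta$ give
$$|\mathbb E\{(1-UT)(\bar\tau-\tau)\}|\lesssim\eta^{1+\nu}h^\gamma\lesssim n^{\zeta\beta/d}\,\eta^{1+\nu}n^{-\gamma/d}.$$
Thus (5) is bounded by the first three terms of (7).

### C.3 Estimation Error

For a Poisson sample of mean size $n'$, the estimate of $\mathbb EH$ is unbiased and has variance $\mathbb EH^2/n'$. Each subsample estimate of $G_A$ thus has second moment at most a constant times $1+n^\zeta/(nh_j^d\eta_j)$, which is bounded. By Lemma 1, the estimate of $G_A^{-1}$ has bounded second moment and bias $O(n^{-2})$. The same holds for the inverse Gram matrix at level zero.

Given $\widehat a_{j-1}$, (10) shows that the estimate of $h_j^{-d}\mathbb E(1_AbD_j)$ has second moment
$$\lesssim\Big(1+\frac1{nh_j^d\eta_j}\Big)\,h_j^{-d}\int_A(1+\widehat a_{j-1}^2)\,dx .$$
Its conditional mean is affine in $\widehat a_{j-1}$. All samples are independent, so induction over the fixed number of levels gives
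$$\sup_x\mathbb E\,\widehat a_J(x)^2\lesssim1,\qquad \sup_x|\mathbb E\,\widehat a_J(x)-a_J(x)|\lesssim n^{-2}.$$
The same two bounds hold for $\widehat\tau$ and $\bar\tau$, and $\widehat\tau$ is independent of $\widehat a_J$. Hence $\mathbb E\widetilde\theta-\theta$ equals (5) up to $O(n^{-2})$.

It remains to bound the variance. Condition on all samples but the last. By (10) and the bounds just proved, the expected conditional variance is $\lesssim(n\eta)^{-1}$.

The conditional mean has the form $\int\Gamma(x)\,dP_X(x)$, where
$$|\Gamma(x)|\lesssim\{1+|\widehat a_J(x)|\}\{1+|\widehat\tau(x)|\}.$$
In particular, $\sup_x\mathbb E\Gamma(x)^2\lesssim1$. Because the partitions are nested, the restriction of $\Gamma$ to a level-$J$ cell depends only on observations in that cell. Under Poisson sampling these restrictions are independent. The variance of the conditional mean is therefore $\lesssim h_J^d\asymp n^\zeta/(n\eta)$.

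Absorbing the logarithms into a factor $n^{\zeta/2}$ proves (7) with $c_1=1+\nu+\beta/d$. ∎

## D Proof of Proposition 3

Put $\sigma=\alpha\wedge\delta$. The lower bounds rest on two lemmas.

**Lemma 3 (Matched Mixtures)** *In each case below, if the stated exponent $e$ is less than $1/2$, the minimax error over the stated class is at least $n^{-e-o(1)}$.*

- *Case I: class $\mathcal P_\nu$, with $e=(\alpha+\beta)/d$, provided $\gamma\le\alpha+\beta$.*
- *Case II: class $\mathcal P_\nu$, with $e=\max\{\gamma+\sigma,\beta\}/d$.*
- *Case III: class $\mathcal P_\nu$, with $e=\max\{(\gamma+\sigma)/d,\rho_\nu\}$.*
- *Case IV: class $\mathcal P$, with $e=(\gamma+\sigma)/d$.*

**Lemma 4 (Constant Effects)** *If $\alpha+\beta<d/2$, there is $c>0$ such that $\mathcal R_n(\mathcal P_\nu)\ge n^{-1/2+c}$ for all large $n$.*

### D.1 Common Ingredients

In all constructions, $Y\in\{-1,1\}$ has conditional mean $f+\tau T$. Let $g_0\in\{0,1\}$.

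Except in Case IV, let $q_0$ be a smooth density that is symmetric about $g_0$, has variance one, and is positive exactly on $(g_0-3,g_0+3)$. Let $\varphi$ and $r_3$ be smooth functions supported in $[-1,1]$ such that
$$\int\varphi=1,\quad\int t^k\varphi=0\ \ (k=1,2,3),\qquad \int r_3=\int tr_3=0,\quad\int t^2r_3=1 .$$

In Case IV, densities and integrals in $t$ refer to counting measure on the integers. There $q_0$ is the law of $g_0-2+\mathrm{Binomial}(4,1/2)$, and $r_3$ takes the values $\tfrac12,-1,\tfrac12$ at $-1,0,1$ and is zero elsewhere.

We use the usual reduction to testing. Suppose two priors induce laws for the data whose total variation distance tends to zero. Suppose also that under them $\theta$ lies within $o_p(\Delta)$ of two values separated by a constant multiple of $\Delta$. Then the minimax error is $\gtrsim\Delta$.

### D.2 Proof of Lemma 3

Fix a small $\zeta>0$ and an integer $N>1/\zeta$. Partition the cube into dyadic cells with $h^d\asymp n^{-1-\zeta}$. Group the cells into pairs, each with one *active* and one *passive* cell. Let $B$ be a fixed nonzero smooth bump supported inside the unit cube, rescaled to each active cell.

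**The laws.** Take $g_0=0$ in Case I. In the other cases, take $g_0=0$ if $\delta\le\alpha$ and $g_0=1$ otherwise. In Case III, $e<1/2$ implies $\gamma<d/2$, and we put
$$\eta=n^{-(1-2\gamma/d)/(3+2\nu)},\qquad\varphi_\eta(t)=\varphi(t/\eta)/\eta.$$
Choose $r_1,r_2,\Delta_0$ from the table. Its last column is $D=tr_1+r_2-tq_0$.

| Case | $r_1$ | $r_2$ | $\Delta_0$ | $D$ |
|---|---|---|---|---|
| I | $0$ | $tq_0$ | $h^{\alpha+\beta}$ | $0$ |
| II | $q_0-\varphi$ | $t\varphi$ | $h^{\gamma+\sigma}\wedge h^\beta$ | $0$ |
| III | $q_0-\varphi_\eta$ | $0$ | $h^{\gamma+\sigma}\wedge(\eta^{1+\nu}h^\gamma)$ | $-t\varphi_\eta$ |
| IV | $q_0-1\{t=0\}$ | $0$ | $h^{\gamma+\sigma}$ | $0$ |

For a small constant $c>0$, set
$$\Delta=c^2\Delta_0,\qquad\omega_1=ch^\gamma,\qquad\omega_2=ch^\beta,\qquad\lambda_k=\Delta/\omega_k .$$
In every case $\Delta\ge n^{-e-O(\zeta)}$, which exceeds $n^{-1/2}$ when $\zeta$ is small.

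Each pair of cells has parameters $p\in[1/2,3/2]$, $u,y\in[-1,1]$, and $z\in\{-1,1\}$. On the passive cell, the covariate density is $2-p$, the treatment density is $q_0$, and $f=\tau=0$.

On the active cell, the covariate density is $p$. With $r=\lambda_1r_1+z\lambda_2r_2$ and $a=uB/p$, set
$$q=q_0+ar+\Big(a\int tr\Big)^2r_3,\qquad f=\frac{z\omega_2yB}{p},\qquad\tau=\frac{\omega_1yB}p-\frac{\Delta uyB^2}{p^2}.\tag{11}$$

**Membership in the model.** Since $\int r_1=\int r_2=0$, we have $\int q=1$ and
$$g=g_0+a\int tr,\qquad v=1+a\int(t-g_0)^2r .$$
In Case I this gives $g=z\lambda_2a$ and $v=1$, with $\lambda_2=ch^\alpha$. In the other cases it gives
$$g=g_0+g_0\lambda_1a,\qquad v=1+(1-g_0^2)\lambda_1a,$$
with $\lambda_1\le ch^\sigma$. By the choice of $g_0$, only a function of smoothness $\sigma$ is perturbed.

In every case $\Delta\le c^2h^\gamma$. A sum of disjoint bumps of side $h$ and height $O(ch^k)$ has Hölder norm $O(c)$ at order $k$. All four smoothness conditions therefore hold.

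In Case II, $\lambda_2\le c$. In Case III, $\lambda_1\le c\eta^{1+\nu}$, so $\lambda_1\varphi_\eta$ has Hölder norm $O(c)$ at order $\nu$. For small $c$ it follows that $q_0/2\le q\le2q_0$, that $|f+\tau t|\le1/2$ on the support of $q_0$, and that Assumption 2 holds in Cases I–III. The laws belong to the required classes when $C$ is large.

**The likelihood.** On an active cell, the joint density is $\tfrac12\{pq+Y\,pq\,(f+\tau t)\}$. Using $\lambda_k\omega_k=\Delta$ and $z^2=1$, we expand
$$\begin{aligned}
pq&=pq_0+uBr+[u^2],\\
pq\,(f+\tau t)&=yBq_0(\omega_1t+z\omega_2)+\frac{uy}pB^2\big\{\Delta D+z(\lambda_1\omega_2r_1+\lambda_2\omega_1tr_2)\big\}+[u^2].
\end{aligned}\tag{12}$$
Here $[u^2]$ denotes terms of degree two or three in $u$ and at most one in $y$.

Define an *auxiliary law* by deleting the term $\Delta D$ from (12). This changes nothing except in Case III. In that case $D$ is bounded and supported on $|t|\le\eta$, where the joint density is bounded below. The deleted term sums to zero over $Y$. So the auxiliary law is a probability law with the same $(X,T)$ marginal, and its $\chi^2$ divergence from the original law is $O(\Delta^2\eta)$. Moreover,
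$$n\Delta^2\eta\lesssim n\eta^{3+2\nu}h^{2\gamma}=(nh^d)^{2\gamma/d}\to0 .$$
The $n$-sample original and auxiliary laws are thus $o(1)$ apart in total variation, uniformly in the parameters.

**The priors.** Choose a finitely supported signed measure $\mu_1$ on $[-1,1]$ such that
$$\int u^kd\mu_1=1\{k=1\}\qquad(0\le k\le3N).$$
Choose another, $\mu_2$, on $[1/2,3/2]$ such that
$$\int p^kd\mu_2=0\quad(0\le k\le N),\qquad\int p^{-1}d\mu_2=1.$$
Both exist because the functions involved are linearly independent. Let
$$\mu=\mu_1(du)\,\mu_1(dy)\,\mu_2(dp)\,\mathrm{Unif}_{\{-1,1\}}(dz).$$
This measure has total mass zero. Let $\pi_+$ and $\pi_-$ be its normalized positive and negative parts. Then $\pi_+-\pi_-=c_N\mu$, where $c_N>0$ does not depend on $n$. Under prior $\pm$, the parameters of the pairs are drawn independently from $\pi_\pm$.

**Indistinguishability.** Each pair has probability $2h^d$ for all parameter values. Given the pair labels of the observations, the mixture law therefore factors over pairs.

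Consider a pair with at most $N$ observations. Its auxiliary likelihood is a polynomial of degree at most $3N$ in each of $u$ and $y$. Integration against $\mu_1(du)\mu_1(dy)$ extracts the coefficient of $uy$. By (12), that coefficient has two kinds of terms.

- One observation supplies $u$, another supplies $y$, and the rest supply factors $p$ or $2-p$. Such a term is a polynomial in $p$ of degree at most $N$, so $\mu_2$ annihilates it.
- One observation supplies $uy$, and the rest supply factors $p$ or $2-p$. Since $\Delta D$ was deleted, such a term is $z$ times a function of $p$. Averaging over $z$ annihilates it.

The two auxiliary mixtures thus agree whenever every pair has at most $N$ observations. The probability that this fails is at most $h^{-d}(2nh^d)^{N+1}\lesssim n^{1-N\zeta}\to0$. By the triangle inequality, the two original mixtures are $o(1)$ apart in total variation.

**Separation.** By (11),
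$$\theta=\sum_{A\text{ active}}\Big(\omega_1y_A\int_AB-\Delta\frac{u_Ay_A}{p_A}\int_AB^2\Big).$$
We have $\int y\,d\mu=0$ and $\int(uy/p)\,d\mu=1$. The two prior means of $\theta$ therefore differ by a fixed nonzero multiple of $\Delta$.

The summands are independent and of size $O(h^d)$. Each prior standard deviation is thus $O(h^{d/2})=o(n^{-1/2})=o(\Delta)$. The minimax error is $\gtrsim\Delta\ge n^{-e-O(\zeta)}$, and $\zeta$ is arbitrary. ∎

### D.3 Proof of Lemma 4

The construction adapts the correlated signs of Robins et al. (2009). Let $X$ be uniform, take $g_0=0$, and use cells with $h^d\asymp n^{-1-\zeta}$.

Put $\ell=n^{-\zeta}h$. In each cell, let $B$ be a smooth function with values in $[0,1]$ that vanishes near the boundary and equals one at distance more than $\ell$ from it. Choose it with derivatives of order $k$ of size $O(\ell^{-k})$. Set
$$\lambda=c\ell^\alpha,\qquad\Delta=n^{-1/2+\zeta/4},\qquad\omega=\Delta/\lambda .$$
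Because $\alpha+\beta<d/2$, we can fix $\zeta$ so small that $\omega=o(\ell^\beta)$ and $\lambda^4\le n^{-\zeta}$.

Given signs $u,y$ for a cell, let
$$q=q_0(1+\lambda uBt)+\lambda^2B^2r_3,\qquad f=\omega yB .$$
Then $g=\lambda uB$ and $v=1$. Under hypothesis $j\in\{0,1\}$, let $\tau\equiv-j\Delta$, and draw $(u,y)$ independently across cells with probabilities $(1+juy)/4$. All these laws belong to $\mathcal P_\nu$.

Condition on the covariates. For a cell with $k$ observations, let $L_j$ be the mixture density of their $(T,Y)$ values under hypothesis $j$. The reference law draws $T$ from $q_0$ and $Y$ as an independent fair sign. For large $n$ we have $L_0\ge4^{-k}$.

We also have $|L_1-L_0|\le C_1^k\Delta$ for a constant $C_1$. To see this, make the change in two steps.

- Changing $\tau$ moves each outcome factor by $O(\Delta)$.
- Changing the prior adds the product of two odd parts: that in $u$ of the treatment likelihood and that in $y$ of the outcome likelihood. These are at most $C_2^k\lambda$ and $C_2^k\omega$ for a constant $C_2$, and $\lambda\omega=\Delta$.

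For $k=1$, direct calculation gives
$$L_1-L_0=\Delta\,YT\,\{B^2-1-\lambda^2B^2r_3(T)/q_0(T)\}.$$
The set where $B\ne1$ has total volume $O(n^{-\zeta})$. Bound each cell's Kullback–Leibler divergence by its $\chi^2$ divergence, sum over cells, and average over the covariates. The total is at most a constant times
$$\Delta^2\Big\{n(n^{-\zeta}+\lambda^4)+h^{-d}\sum_{k\ge2}\frac{(4C_1^2nh^d)^k}{k!}\Big\}\lesssim n^{1-\zeta}\Delta^2=n^{-\zeta/2}\to0 .$$
The two values of $\theta$ differ by $\Delta$, which proves the lemma. ∎

### D.4 Completion of the Proof

Take $X$ uniform, $q=q_0$, and $f=0$. Comparing the constant effects $0$ and $cn^{-1/2}$ by Le Cam's two-point bound gives $\mathcal R_n(\mathcal P_\nu)\gtrsim n^{-1/2}$ for all indices.

**Part 1.** For $s>d/2$, the upper bound is Proposition 1. If $\alpha+\beta<d/2$, apply Lemma 4. If $\gamma+\sigma<d/2$, then $\rho_\nu<1/2$ and Case III applies.

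**Part 2.** The upper bound is Proposition 1 with $\zeta$ arbitrarily small. For the lower bound, suppose $s<d/2$. If $s=\gamma+\sigma$, use Case IV. If $s=\alpha+\beta$, the hypothesis forces $\gamma\le\alpha+\beta$, and Case I applies.

**Part 3, upper bound.** Proposition 1 gives the exponent $\min(1/2,s/d)$. If $\gamma\ge\beta\wedge(d/2)$, then $s\ge\beta\wedge(d/2)$, and this exponent already equals $\rho$.

Otherwise, apply Proposition 2 with $\kappa=(1-2\gamma/d)/(3+2\nu)$. The last two terms in (7) both equal $n^{-\rho_\nu}$. The second term is at most the first when $\nu\ge\beta/d$, and at most the fourth when $\beta\ge d/2$. Since $\zeta$ is arbitrary, this gives the exponent $\min(\beta/d,\rho_\nu)$. The better of the two estimators attains $\rho$.

**Part 3, lower bound.** Because $\alpha+\beta>\beta$, distributing the maximum over the minima gives
$$\rho=\min\left[\frac12,\ \frac{\alpha+\beta}d,\ \max\Big\{\frac{\gamma+\sigma}d,\frac\beta d\Big\},\ \max\Big\{\frac{\gamma+\sigma}d,\rho_\nu\Big\}\right].$$
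If $\rho=1/2$, the two-point bound suffices. Otherwise $\rho$ equals one of the last three entries, and Case I, II, or III applies, respectively. In the first of these cases, $\alpha+\beta<d/2$ again forces $\gamma\le\alpha+\beta$. ∎
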